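\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{alem}[thm]{Lemma}
\newtheorem{aprop}[thm]{Proposition}
\newtheorem{arem}[thm]{Remark}
\newenvironment{adem}[1][]{\par\noindent{\bf Proof #1. }}{\hfill\rule{2mm}{3mm}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\tv}{d_{\rm TV}}

\title{On the optimality and the exact loss of the coupling through a common copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two probability measures on $\R^n$ with a common copula $C$ can be coupled by applying their marginal quantile functions to one vector with law $dC$. For each $C$, we find all the continuous costs for which this coupling is always optimal. For the cost $\|x-y\|_q^p$ with $p\ne q$, it fails for every copula, including the two cases left out by Alfonsi and Jourdain. We then study the largest ratio between its cost and the optimal one. For $p<q$, this ratio is exactly $n^{1-p/q}$ for all absolutely continuous and all extreme-value copulas, and it tends to infinity with $n$ uniformly over all copulas. For $p>q$, it is $2^{p/q-1}$ for the comonotonic copula in any dimension. We also obtain its minimum over absolutely continuous copulas and, when $n=2$, its exact range over all copulas.
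\end{abstract}

\noindent{\bf Keywords:} Optimal transport, Copula, Wasserstein distance, Quantile coupling, Sharp constants.

\noindent{\bf AMS Classification (2020):} 49Q22, 60E15, 62H05.

\section{Optimality and worst-case loss of the coupling through a common copula}

Let $\mu$ and $\rho$ be probability measures on $\R^n$. We write $\nu<^\mu_\rho$ when $\nu$ is a probability measure on $\R^n\times\R^n$ with marginals $\mu$ and $\rho$. Such a coupling is optimal for a cost $c$ if it gives the smallest possible value to $\int c\,d\nu$. For $p,q\in[1,+\infty)$ and $\|z\|_q=(\sum_i|z_i|^q)^{1/q}$, the cost $\|x-y\|_q^p$ leads to the Wasserstein distance
$$\W_{p,q}(\mu,\rho)=\inf_{\nu<^\mu_\rho}\left(\int\|x-y\|_q^p\,\nu(dx,dy)\right)^{1/p}.$$
On the real line, the infimum is reached by evaluating the quantile functions $F_\mu^{-1}$ and $F_\rho^{-1}$ at the same uniform variable.

From now on $n\ge2$. A copula $C$ is the distribution function of a random vector $U=(U_1,\dots,U_n)$ whose coordinates are uniform on $[0,1]$, and $dC$ is the law of $U$ (see Nelsen~\cite{nelsen}). The copulas $\Pi_n$, $C_n^+$ and $C_2^-$ correspond to independent coordinates, to $U_1=\dots=U_n$ and to $U_2=1-U_1$. We call $C$ absolutely continuous if $dC$ has a density, and extreme-value if $C(u_1^s,\dots,u_n^s)=C(u)^s$ for all $s>0$. The set of copulas is endowed with the uniform distance. It is compact, and convergence for this distance is weak convergence of $dC$.

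Let $\M$ be the set of maps $f(u)=(f_1(u_1),\dots,f_n(u_n))$ with each $f_i:(0,1)\to\R$ non-decreasing. A measure $\mu$ with marginals $\mu_1,\dots,\mu_n$ admits the copula $C$ exactly when it is the law of $f(U)$ for some $f\in\M$, and then $f_i=F_{\mu_i}^{-1}$ almost everywhere. When $\mu$ and $\rho$ are the laws of $f(U)$ and $g(U)$, the law of $(f(U),g(U))$ is denoted by $\mu\diamond\rho$.

Alfonsi and Jourdain~\cite[Proposition 1.1]{aj} proved that $\mu\diamond\rho$ is optimal for $\W_{p,p}$. For $p\neq q$, they built marginals for which it is not optimal, except in two cases: $C=C_n^+$ with $p<q$, and $C=C_2^-$ with $p>q$. This leaves two questions. For a given copula, which costs make $\mu\diamond\rho$ optimal? And how much can be lost by using it when $p\ne q$?

To answer the first question, let $(e_i)$ be the canonical basis of $\R^n$ and set
$$\Delta_{ij}c=c(x+se_i,y+te_j)-c(x+se_i,y)-c(x,y+te_j)+c(x,y).$$
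A condition on $\Delta_{ij}c$ is meant to hold for all $x,y\in\R^n$ and all $s,t>0$.

\begin{aprop}\label{costs}
Let $C$ be any copula, $U\sim dC$, and $c:\R^n\times\R^n\to\R$ be continuous. The following assertions are equivalent.
\begin{itemize}
\item[(i)] The coupling $\mu\diamond\rho$ is optimal for $c$ whenever $\mu$ and $\rho$ are compactly supported and have $C$ as their unique copula.
\item[(ii)] For all $i,j\in\{1,\dots,n\}$, possibly equal,
$$\Delta_{ij}c\le0\ \text{ if }U_i=U_j\text{ a.s.},\quad\Delta_{ij}c\ge0\ \text{ if }U_i=1-U_j\text{ a.s.},\quad\Delta_{ij}c=0\ \text{ otherwise}.$$
\end{itemize}
If $c(x,y)=h(x-y)$ with $h$ even in each variable then, whatever $C$, these assertions hold if and only if $h(z)=\sum_ih_i(z_i)$ with convex functions $h_i$. For $h=\|\cdot\|_q^p$, they hold if and only if $p=q$.
\end{aprop}

For the second question, we define the worst-case loss
$$R(C)=\sup_{\mu\ne\rho}\frac{\int\|x-y\|_q^p\,\mu\diamond\rho(dx,dy)}{\W_{p,q}^p(\mu,\rho)},$$
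where $\mu$ and $\rho$ admit the copula $C$ and have finite moments of order $p$. We will see that the supremum is unchanged if $\mu$ and $\rho$ are required to be compactly supported with $C$ as their unique copula. We put $\un=(1,\dots,1)$, write $\tv\in[0,1]$ for the total variation distance between laws, and set
$$\beta(C)=\max_{i\neq j}\left|4\,\P(U_i\le1/2,\,U_j\le1/2)-1\right|\in[0,1].$$

\begin{aprop}\label{loss}
Let $p\ne q$ and $r=p/q$.
\begin{itemize}
\item[(a)] Every copula satisfies
\begin{equation}\label{bounds}
1+\frac{1+\beta(C)}2\left(2^{|r-1|}-1\right)\le R(C)\le n^{|r-1|}.
\end{equation}
In particular $R(C_2^-)=2^{|r-1|}$. The copulas attaining the upper bound form a dense $G_\delta$ set.
\item[(b)] Let $p<q$. Then $R(C)=n^{1-r}$ for every absolutely continuous copula and every extreme-value copula, among which is $C_n^+$. More generally, this equality holds as soon as
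\begin{equation}\label{H}
\inf_{h\in\M}\tv\big(h(U),h(U)+\un\big)=0.
\end{equation}
Moreover, the infimum of $R$ over all $n$-dimensional copulas tends to $+\infty$ with $n$.
\item[(c)] Let $p>q$. Then $R(C_n^+)=2^{r-1}$ for every $n\geq 2$. Every absolutely continuous copula satisfies
$$R(C)\ge R(\Pi_n)=\E[N_n^r],$$
where $N_n$ is binomial with parameters $n$ and $1/n$. When $n=2$, the lower bound in \eqref{bounds} is attained by $(1-\beta)\Pi_2+\beta C_2^+$ for each $\beta\in[0,1]$, so that the range of $R$ over all copulas is $[(1+2^{r-1})/2,\,2^{r-1}]$.
\end{itemize}
\end{aprop}

\begin{arem}
Optimality for $p=q=2$ goes back to Cuesta-Albertos, R\"uschendorf and Tuero-D\'{\i}az~\cite{crt}; see also Puccetti and Scarsini~\cite{pusc}. Sums of coordinatewise costs are treated in~\cite{aj}, and Benth, Di Nunno and Schroers~\cite{bds} extend the case $p=q$ to infinite dimension. For $C_n^+$, the implication (ii)$\Rightarrow$(i) is an application of the one-dimensional theory, and Luo and Yang~\cite{ly} give sufficient conditions of this kind for supports ordered by a cone. For the converse and for the lower bound in \eqref{bounds}, we borrow from~\cite{aj} the idea of placing $\mu$ and $\rho$ along two coordinate directions. Translating these measures is what removes the exceptional copulas.

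The upper bound in \eqref{bounds} is not new: it is the comparison of norms used by Abdellatif, Kuchling, R\"udiger and Ventura~\cite[Proposition 3.10]{akrv}. Proposition~\ref{loss} shows that it cannot be improved for any copula with a density when $p<q$. The value of $R(\Pi_n)$ rests on a decoupling inequality of de la Pe\~na~\cite{dlp}. Makarychev and Sviridenko~\cite{ms} showed that its best constant valid for all $n$ is the $r$-th moment of the Poisson law with mean one, and their lower bound uses $N_n$. We need the best constant for each fixed $n$, and derive it in Lemma~\ref{dec}.
\end{arem}

\begin{arem}
Absolute continuity cannot be dropped in (c): for $r=3$ and $n\ge6$, one has $R(C_n^+)=4<5-6/n+2/n^2=R(\Pi_n)$. We have not determined the minimum of $R$ over all copulas when $p>q$ and $n\ge3$, nor whether $R(C)=n^{1-r}$ holds for every copula when $p<q$.
\end{arem}

\section{Proof of Proposition \ref{costs}}

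We call $C$-pair any couple $(U,U')$ of random vectors which both have law $dC$. Every coupling $(X,Y)$ of the laws of $f(U)$ and $g(U)$ can be written $(f(U),g(U'))$ for a $C$-pair: draw $U$ from $dC$ conditioned on $f=X$, and $U'$ from $dC$ conditioned on $g=Y$. Hence $\mu\diamond\rho$ is optimal if and only if
\begin{equation}\label{opt}
\E[c(f(U),g(U))]\le\E[c(f(U),g(U'))]\quad\text{for every $C$-pair}.
\end{equation}
Let $\M_0$ consist of the $f\in\M$ whose components extend to continuous strictly increasing functions on $[0,1]$. For such $f$, the law of $f(U)$ has compact support and atomless marginals, so its copula is unique. Any bounded element of $\M$ is an almost everywhere limit, component by component, of a uniformly bounded sequence in $\M_0$. By dominated convergence, (i) is therefore equivalent to \eqref{opt} for all $f,g\in\M_0$, and also to \eqref{opt} for all bounded $f,g\in\M$.

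Assume (i). For $a,b\in(0,1)$, take $f(u)=x+s1_{\{u_i>a\}}e_i$ and $g(u)=y+t1_{\{u_j>b\}}e_j$. A coupling of these two-point laws is determined by the mass of $(x,y)$, which is arbitrary in $[C_2^-(a,b),C_2^+(a,b)]$. The cost is an affine function of this mass with slope $\Delta_{ij}c$. For $\mu\diamond\rho$, the mass is $\P(U_i\le a,U_j\le b)$. If $\Delta_{ij}c<0$ for one choice of $x,y,s,t$, this probability must equal $C_2^+(a,b)$ for all $a,b$, which means that $U_i=U_j$ a.s. Likewise, one positive value of $\Delta_{ij}c$ forces $U_i=1-U_j$ a.s. These two situations exclude each other, and (ii) follows.

For the converse, we use the classical rearrangement inequality (Rachev and R\"uschendorf~\cite[Theorem 3.1.2]{raru}). If $k$ is continuous on $[0,1]^2$ and satisfies $k(s',t')-k(s',t)-k(s,t')+k(s,t)\le0$ for $s\le s'$ and $t\le t'$, then
\begin{equation}\label{monge}
\E[k(V,V)]\le\E[k(V,V')]\quad\text{whenever $V$ and $V'$ are uniform on }[0,1].
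\end{equation}
Assume (ii) and set $D(x,x';y,y')=c(x',y')-c(x',y)-c(x,y')+c(x,y)$. This quantity is additive when the step from $x$ to $x'$, or the one from $y$ to $y'$, is split into several steps.

Partition $\{1,\dots,n\}$ into classes, $i$ and $j$ being in the same class when $U_i=U_j$ a.s.\ or $U_i=1-U_j$ a.s. Let $x_B$ be obtained from $x$ by setting to zero the coordinates outside $B$. Let $B$ be a class. Changing one coordinate at a time, we see that $D(x,x';y,y')=0$ when one of the vectors $x'-x$ and $y'-y$ is supported in $B$ and the other in $B^c$. Therefore
\begin{align*}
D(0,x;0,y)&=D(0,x_B;0,y_B)+D(x_B,x;0,y_{B^c})\\
&=D(0,x_B;0,y_B)+D(0,x_{B^c};0,y_{B^c}).
\end{align*}
Removing the classes one after the other, we get
\begin{equation}\label{split}
c(x,y)=c(x,0)+c(0,y)-c(0,0)+\sum_BD(0,x_B;0,y_B).
\end{equation}

Let $f,g\in\M_0$ and let $(U,U')$ be a $C$-pair. Fix a class $B$ and $l\in B$. For $i\in B$, put $\sigma_i=1$ if $U_i=U_l$ a.s.\ and $\sigma_i=-1$ otherwise, so that $\sigma_i\sigma_j\Delta_{ij}c\le0$ for $i,j\in B$. There are continuous curves $\gamma,\eta$ supported in $B$, with $\sigma_i\gamma_i$ and $\sigma_i\eta_i$ increasing for $i\in B$, such that
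$$f(U)_B=\gamma(U_l),\qquad g(U)_B=\eta(U_l),\qquad g(U')_B=\eta(U'_l).$$
The increment of $k(s,t)=D(0,\gamma(s);0,\eta(t))$ over $[s,s']\times[t,t']$ is $D(\gamma(s),\gamma(s');\eta(t),\eta(t'))$. It is a sum of terms $\sigma_i\sigma_j\Delta_{ij}c$, hence non-positive. We apply \eqref{monge} to $(U_l,U'_l)$ and sum over the classes. By \eqref{split}, this gives \eqref{opt}, and thus (i).

Finally, if $c(x,y)=h(x-y)$ and $z=x-y-te_j$, then
$$-\Delta_{ij}c=h(z+se_i+te_j)-h(z+se_i)-h(z+te_j)+h(z).$$
When $h$ is even in each variable and $i\ne j$, replacing $z_i$ by $-z_i-s$ changes the sign of this expression. It can thus keep a constant sign only by vanishing identically. Its vanishing for all $i\neq j$ means that $h(z)=\sum_ih_i(z_i)$, and the condition for $i=j$ is then the convexity of $h_i$. For $h=\|\cdot\|_q^p$, $i\ne j$, $z=0$ and $s=t=1$, the expression equals $2^{p/q}-2$, which vanishes only if $p=q$.

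\section{Proof of Proposition \ref{loss}}

The continuous strictly increasing functions on $[0,1]$ are dense among the non-decreasing elements of $L^p(0,1)$. So $R(C)$ is the smallest constant $K$ such that
$$\E[\|f(U)-g(U)\|_q^p]\le K\,\E[\|f(U)-g(U')\|_q^p]$$
for all $C$-pairs and all $f,g\in\M_0$. This justifies the claim made after the definition of $R$. It also allows us to prove upper bounds in $\M_0$ and lower bounds with discrete laws.

For $f,g\in\M_0$ and a probability measure $m$ on $[0,1]^n$, let
$$\Phi(m)=\int\|f-g\|_q^p\,dm,\qquad\Psi(m)=\W_{p,q}^p(m\circ f^{-1},m\circ g^{-1}).$$
These functionals are bounded and weakly continuous. Since $R(C)\le K$ means that $\Phi(dC)\le K\Psi(dC)$ for all $f,g\in\M_0$, the function $R$ is lower semicontinuous.

\paragraph{The bounds valid for every copula.}
By \eqref{monge}, $\E[\|f(U)-g(U)\|_p^p]\le\E[\|f(U)-g(U')\|_p^p]$. For $z\neq0$, the ratio $\|z\|_q^p/\|z\|_p^p$ lies between $1$ and $n^{r-1}$. This gives the upper bound in \eqref{bounds}.

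For the lower bound, let $i\ne j$ attain $\beta=\beta(C)$. Take $f(u)=1_{\{u_i>1/2\}}e_i$, and either $g(u)=1_{\{u_j>1/2\}}e_j$ or $g(u)=-1_{\{u_j\le1/2\}}e_j$. In both cases, a coupling $(X,Y)$ has cost
$$\E[(|X_i|+|Y_j|)^r]=1-\theta+2^{r-1}\theta,\qquad\theta=\P(|X_i|=|Y_j|),$$
and every $\theta\in[0,1]$ is possible. The optimal cost is thus $\min(1,2^{r-1})$. For $\mu\diamond\rho$, the two choices of $g$ give the two values $\theta=(1\pm\beta)/2$. We keep the larger one if $r>1$ and the smaller one if $r<1$, and obtain \eqref{bounds}.

The set $\{R=n^{|r-1|}\}$ is a $G_\delta$ by semicontinuity. For $r<1$, its density will follow from (b), since every copula is a limit of checkerboard copulas, which are absolutely continuous.

Let now $r>1$, and let $V\sim dC$ be such that $(1_{\{V_i>1/2\}})_i$ charges every point of $\{0,1\}^n$. Such copulas are dense, as one sees by mixing with $\Pi_n$. Put $a=(1-\varepsilon)/2$ and $b=(1+\varepsilon)/2$. With probability $\varepsilon$, let $U$ be uniform on $(a,b]^n$. Otherwise, let $U_i=(1-\varepsilon)V_i+\varepsilon1_{\{V_i>1/2\}}$ for all $i$. This defines a copula $C_\varepsilon$, which tends to $C$ as $\varepsilon\to0$. For $f_i(u)=1_{\{u>b\}}$ and $g_i(u)=1_{\{u>a\}}$, the coupling $\mu\diamond\rho$ gives mass $\varepsilon$ to $(0,\un)$ and the rest to the diagonal. With $z_k=e_1+\dots+e_k$ and $\varepsilon$ small, we may replace its part
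$$\varepsilon\Big(\delta_{(z_0,z_n)}+\sum_{k=1}^{n-1}\delta_{(z_k,z_k)}\Big)\quad\text{by}\quad\varepsilon\sum_{k=0}^{n-1}\delta_{(z_k,z_{k+1})}.$$
The marginals are preserved and the cost drops from $\varepsilon n^r$ to $\varepsilon n$. Hence $R(C_\varepsilon)=n^{r-1}$.

\paragraph{The exact loss for $p<q$.}
Here we make the opposite exchange, and merge $n$ moves along the axes into one diagonal move. Assume \eqref{H}, and let $\varepsilon>0$ and an integer $M\ge2$ be given. Taking integer parts does not increase the distance in \eqref{H}, and truncating at a high level changes it arbitrarily little. So there is a bounded $\Z^n$-valued $h\in\M$ such that $Z=h(U)$ and $m(z)=\P(Z=z)$ satisfy
$$\sum_{z\in\Z^n}|m(z+\un)-m(z)|\le\varepsilon.$$
For $\tau\in\{0,\dots,M-1\}^n$, let $F(z)=(\lfloor(z_i+\tau_i)/M\rfloor)_i$. The laws $\mu$ of $F(Z)$ and $\rho$ of $F(Z+\un)$ admit the copula $C$, and
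$$\mu\diamond\rho=\sum_zm(z)\,\delta_{(F(z),F(z+\un))}.$$
For fixed $z$ and uniformly distributed $\tau$, the coordinates of $F(z+\un)-F(z)$ are independent Bernoulli variables with mean $1/M$. We can therefore fix $\tau$ so that the cost of $\mu\diamond\rho$ is at least $1-(1-1/M)^n$.

The blocks $B=\{z,z+\un,\dots,z+(M-1)\un\}$, where $M$ divides $z_1$, form a partition of $\Z^n$. Let $m_B=\min_Bm$. For each block, write $x_k=F(z+k\un)$ and replace in $\mu\diamond\rho$
$$m_B\sum_{k=0}^{M-1}\delta_{(x_k,x_{k+1})}\quad\text{by}\quad m_B\Big(\delta_{(x_0,x_M)}+\sum_{k=1}^{M-1}\delta_{(x_k,x_k)}\Big).$$
The result is again a coupling of $\mu$ and $\rho$. As $x_M-x_0=\un$, the new parts cost $n^r\sum_Bm_B\le n^r/M$. The untouched part has mass $\sum_B\sum_{z\in B}(m(z)-m_B)\le M\varepsilon$, and costs at most $n^r$ per unit of mass. Thus
$$R(C)\ge\frac{M\left(1-(1-1/M)^n\right)}{n^r(1+M^2\varepsilon)}.$$
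Letting $\varepsilon\to0$ and then $M\to\infty$, we get $R(C)\ge n^{1-r}$.

If $C$ is absolutely continuous, \eqref{H} holds with $h(u)=u/t$ and $t\to0$, by continuity of translations in $L^1$. If $C$ is an extreme-value copula, let $G_i=-\ln(-\ln U_i)$ and let $G'$ be an independent copy of $G$. Since $\P(G+t\un\le x)=\P(G\le x)^{e^t}$, the vector $G+t\un$ has, for $t>0$, the law of the coordinatewise maximum of $G$ and $G'+\ln(e^t-1)\un$. This maximum equals $G$ with probability tending to one as $t\to0$. So \eqref{H} holds with $h(U)=G/t$.

\paragraph{Uniform divergence for $p<q$.}
The last assertion of (b) is obtained by combining Ramsey's theorem with the next lemma.

\begin{alem}\label{iid}
Let $r<1$. If $U_1,\dots,U_n$ are i.i.d.\ with law $\Theta$ conditionally on a random probability measure $\Theta$, then $R(C)\ge(2\sqrt n/\pi)^{1-r}$.
\end{alem}
\begin{adem}[of Lemma \ref{iid}]
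For a signed measure $\kappa$ on $\{0,1\}^n$, let $\|\kappa\|=\frac12\sum_x|\kappa(\{x\})|$. Let $\mu,\rho$ be probability measures on $\{0,1\}^n$. By the Kantorovich--Rubinstein formula, $\W_{1,1}(\mu,\rho)$ depends only on $\mu-\rho$. Hence it has an optimal coupling with $\P(X\ne Y)=\|\mu-\rho\|$. Since $\|X-Y\|_q^p=\|X-Y\|_1^r$, H\"older's inequality gives
\begin{equation}\label{interp}
\W_{p,q}^p(\mu,\rho)\le\|\mu-\rho\|^{1-r}\,\W_{1,1}(\mu,\rho)^r.
\end{equation}

Let $\lambda_a$ be the law of $(1_{\{U_i>a\}})_i$ and let $L$ be the length of the path $a\mapsto\lambda_a$ for $\|\cdot\|$. Denote by $b_\theta$ the law of $n$ independent Bernoulli variables with mean $\theta$, and by $S_\theta$ their sum. We have $\lambda_a=\E[b_{\Theta((a,1])}]$, where $\Theta((a,1])$ is monotone in $a$. So $L$ is at most the length of $\theta\mapsto b_\theta$:
\begin{equation}\label{length}
L\le\int_0^1\frac{\E|S_\theta-n\theta|}{2\theta(1-\theta)}\,d\theta\le\int_0^1\frac{\sqrt n\,d\theta}{2\sqrt{\theta(1-\theta)}}=\frac{\pi\sqrt n}2.
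\end{equation}

Define $\xi^i\in\{0,1\}^n$ by $\xi^i_j=1$ if and only if $U_j>U_i$, or $U_j=U_i$ and $j<i$. Set $\kappa_i(s)=\E[\delta_{\xi^i+e_i}-\delta_{\xi^i}\,|\,U_i=s]$ for $s\in(0,1)$, and $\kappa_i(s)=0$ elsewhere. Rank the indices by decreasing values of $U_i$, ties being ranked by increasing index. A telescopic sum then yields $\lambda_a-\lambda_b=\int_a^b\sum_i\kappa_i(s)ds$ for $a<b$. Therefore $L=\int_\R\|\sum_i\kappa_i(s)\|ds$.

For $t>0$ and $a\in\R$, let $I_i=(a+(i-1)t,a+it]$, and let $\mu^a$ and $\rho^a$ be the laws of
$$X=(1_{\{U_i>a+it\}})_i\quad\text{and}\quad Y=(1_{\{U_i>a+(i-1)t\}})_i.$$
The law of $(X,Y)$ is $\mu^a\diamond\rho^a$, and $\|X-Y\|_1=\sum_i1_{\{U_i\in I_i\}}$ has integral $nt$ with respect to $a$. The event $E_t=\{\exists\, i,j:0<|U_i-U_j|\le nt\}$ does not depend on $a$, and $\P(E_t)\to0$ as $t\to0$. Outside $E_t$, the condition $U_i\in I_i$ implies $X=\xi^i$ and $Y=\xi^i+e_i$. There we thus have $\|X-Y\|_q^p=\|X-Y\|_1$ and
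$$\delta_Y-\delta_X=\sum_i1_{\{U_i\in I_i\}}(\delta_{\xi^i+e_i}-\delta_{\xi^i}).$$
On $E_t$, each side of this identity has norm at most $\|X-Y\|_1$. By continuity of translations in $L^1$,
$$\int_\R\|\rho^a-\mu^a\|\,da\le\int_\R\Big\|\sum_i\int_{I_i}\kappa_i(s)ds\Big\|\,da+2nt\,\P(E_t)=t(L+o(1)).$$
With \eqref{interp} and H\"older's inequality in the variable $a$, we deduce
$$nt(1-\P(E_t))\le\int_\R\E[\|X-Y\|_q^p]\,da\le R(C)\big(t(L+o(1))\big)^{1-r}(nt)^r.$$
Dividing by $t$ and letting $t\to0$ gives $R(C)\ge(n/L)^{1-r}$. We conclude with \eqref{length}.
\end{adem}

Suppose that copulas with $R\le K$ exist in arbitrarily large dimension. The copula of a subvector of $U$ then also satisfies $R\le K$, since we may take $f_i=g_i=0$ for the other indices. Fix $k\geq2$ and split the set of $k$-dimensional copulas into finitely many cells of diameter at most $1/k$. Colour each increasing $k$-tuple of indices by the cell containing the copula of the corresponding subvector.

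When the dimension is large enough, Ramsey's theorem provides $2k$ indices all of whose increasing $k$-tuples have the same colour. Let $V^k$ be the subvector formed by the first $k$ of them. Any two increasing subvectors of $V^k$ of equal length have copulas within distance $1/k$, because both can be completed on the right into $k$-tuples.

Pad $V^k$ with zeros. Along a subsequence, it converges in law in $[0,1]^{\mathbb N}$ to a sequence $(V_i)$ of uniform variables, all of whose increasing subsequences have the same law. By the theorem of de Finetti and Ryll-Nardzewski (Kallenberg~\cite[Theorem 1.1]{kal}), such a sequence is conditionally i.i.d. Lemma~\ref{iid} and the lower semicontinuity of $R$ now give $(2\sqrt l/\pi)^{1-r}\le K$ for every $l\ge2$. This contradiction completes the proof of (b).

\paragraph{The comonotonic copula for $p>q$.}
Let $h(z)=(\sum_i(z_i^+)^q)^r$. This function is convex. It is also a convex function of a sum of non-decreasing functions of the coordinates, so its mixed second differences are non-negative. Hence the costs $h(x-y)$ and $h(y-x)$ satisfy $\Delta_{ij}c\le0$ for all $i,j$. By Proposition~\ref{costs}, $\mu\diamond\rho$ is optimal for their sum when $C=C_n^+$. Since
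$$h(z)+h(-z)\le\|z\|_q^p\le2^{r-1}(h(z)+h(-z)),$$
we get $R(C_n^+)\le2^{r-1}$. The reverse inequality is \eqref{bounds} with $\beta=1$.

\paragraph{The upper bound for independent coordinates.}
Let $(Z_i)$ and $(Z_i')$ be two families of independent non-negative variables. Replacing the variables one at a time shows that
\begin{equation}\label{repl}
\Big(\forall i,\ \forall w\ge0,\ \E[(w+Z_i)^r]\le\E[(w+Z_i')^r]\Big)\ \Longrightarrow\ \E\Big[\Big(\sum_iZ_i\Big)^r\Big]\le\E\Big[\Big(\sum_iZ'_i\Big)^r\Big].
\end{equation}
Let $f,g\in\M_0$, let $V\sim d\Pi_n$, and let $U,U'$ be any vectors with uniform coordinates. Put $D_i=|f_i(U_i)-g_i(U_i')|^q$. As $z\mapsto(w+|z|^q)^r$ is convex, \eqref{monge} gives $\E[(w+|f_i(V_i)-g_i(V_i)|^q)^r]\le\E[(w+D_i)^r]$. By \eqref{repl} and the lemma below,
\begin{equation}\label{indep}
\E[\|f(V)-g(V)\|_q^p]\le\E[N_n^r]\;\E[\|f(U)-g(U')\|_q^p].
\end{equation}
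In particular $R(\Pi_n)\le\E[N_n^r]$.

\begin{alem}\label{dec}
Let $r>1$, let $D_1,\dots,D_n$ be non-negative variables in $L^r$ with sum $S$, and let $Z_1,\dots,Z_n$ be independent, $Z_i$ having the law of $D_i$. Then $\E[(\sum_iZ_i)^r]\le\E[N_n^r]\,\E[S^r]$.
\end{alem}
\begin{adem}[of Lemma \ref{dec}]
Suppose first that $r<2$, and take $N_n$ independent of $S$. For $s>0$ we have $\sum_ie^{-sD_i}\le n-1+e^{-sS}$. The arithmetic-geometric and Jensen inequalities give
$$\E[e^{-s\sum_iZ_i}]\le\Big(\frac1n\sum_i\E[e^{-sD_i}]\Big)^n\le\E\Big[\Big(\frac{n-1+e^{-sS}}n\Big)^n\Big]=\E[e^{-sN_nS}].$$
The variables $\sum_iZ_i$ and $N_nS$ have the same mean, and $x^r$ is a positive constant times $\int_0^\infty(e^{-sx}-1+sx)s^{-r-1}ds$. The result follows.

Suppose now that $r\ge2$. We first reduce to two-point laws, as is done for the sharp Rosenthal inequality (Utev~\cite{utev}, Ibragimov and Sharakhmetov~\cite{is}, Schechtman~\cite{sch}). By a small shift and a scaling, we may assume that $a_i=\E[Z_i]>0$ and $\E[S^r]=1$. With $b_i=\E[Z_i^r]$, we then have $\sum_ia_i\le1$ and $\sum_ib_i\le1$. The points $(a_i,b_i)$ belong to the convex set $\{a>0,\ b\ge a^r\}$. For $(a,b)$ in this set, let $T_{a,b}$ equal $\xi=(b/a)^{1/(r-1)}$ with probability $a/\xi$, and $0$ otherwise. For $w\geq0$, the function
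$$\Lambda_w(a,b)=r\int_0^1\left(wa^{1/(r-1)}+vb^{1/(r-1)}\right)^{r-1}dv$$
is concave, non-decreasing and homogeneous of degree one on $\R_+^2$. It satisfies $(w+z)^r=w^r+\Lambda_w(z,z^r)$ for $z\geq0$. By Jensen's inequality,
\begin{equation}\label{twopoint}
\E[(w+Z_i)^r]\le w^r+\Lambda_w(a_i,b_i)=\E[(w+T_{a_i,b_i})^r].
\end{equation}
By \eqref{repl}, it is enough to bound $\E[(\sum_iT_i)^r]$ for independent variables $T_i\sim T_{a_i,b_i}$.

We claim that this moment does not decrease when two of the points $(a_i,b_i)$ are both replaced by their midpoint. Admit this, and average cyclically over all pairs of indices. One cycle acts by a doubly stochastic matrix with positive entries, so all the points converge to their barycentre. By continuity, we may assume that they are all equal to it. Its coordinates are at most $1/n$. By the monotonicity of $\Lambda_w$, the equality in \eqref{twopoint} and \eqref{repl}, we may then replace each point by $(1/n,1/n)$. The sum now has the law of $N_n$, which proves the lemma.

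To prove the claim, let $s=r-2$ and let $V_1,V_2$ be independent and uniform on $[0,1]$, with sum $V$. Denoting by $\xi_i$ the non-zero value of $T_i$, we have for $w\geq0$
$$\E[(w+T_1+T_2)^r]=w^r+\sum_{i=1}^2\Lambda_w(a_i,b_i)+r(r-1)a_1a_2\,\E[(w+\xi_1V_1+\xi_2V_2)^s].$$
The middle term does not decrease under averaging, by concavity. Write $a_1=\bar a(1+x)$, $a_2=\bar a(1-x)$ and $\theta=1-x^2\in(0,1]$. The value $\bar\xi$ associated with the midpoint is given by $2\bar\xi^{s+1}=(1+x)\xi_1^{s+1}+(1-x)\xi_2^{s+1}$. It remains to check that
\begin{equation}\label{pair}
\theta\,\E[(w+\xi_1V_1+\xi_2V_2)^s]\le\E[(w+\bar\xi V)^s].
\end{equation}
This is clear for $s=0$. Let $s>0$ and $\sigma=\max(s,1)$. Let $\Xi$ be uniform between $\xi_1$ and $\xi_2$, and put $A=\E[\Xi^\sigma]^{1/\sigma}$. Given $V$, the ratio $(\xi_1V_1+\xi_2V_2)/V$ is uniform on a subinterval with the same centre, so its conditional $L^\sigma$ norm is at most $A$. By the Jensen and Minkowski inequalities, the left-hand side of \eqref{pair} is at most $\theta\,\E[(w+AV)^s]$. It therefore suffices to show that $\theta^{1/s}A\le\bar\xi$.
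\begin{itemize}
\item If $s\ge1$, put $k=(s+1)/2\ge1$ and $\zeta^k=(\xi_1^k+\xi_2^k)/2$. Direct integration gives $\E[\Xi^{2k-1}]=\zeta^k\,\E[\Xi^{k-1}]$, and convexity gives $\E[\Xi^{k-1}]\le\E[\Xi^k]^{(k-1)/k}\le\zeta^{k-1}$. So $A\le\zeta$. By the Cauchy--Schwarz inequality,
$$\zeta^{s+1}\le\frac{\bar\xi^{s+1}}2\Big(\frac1{1+x}+\frac1{1-x}\Big)=\frac{\bar\xi^{s+1}}\theta.$$
Hence $\theta^{1/s}A\le\theta^{1/(s+1)}\zeta\le\bar\xi$.
\item If $s<1$, then $A=(\xi_1+\xi_2)/2$. With $t=1/s$, H\"older's inequality gives
$$(A/\bar\xi)^{1+t}\le\frac{(1+x)^{-t}+(1-x)^{-t}}2\le\theta^{-t}\cosh(tx)\le\theta^{-t}e^{t^2x^2}\le\theta^{-t(1+t)},$$
that is $\theta^{1/s}A\le\bar\xi$.
\end{itemize}
This proves \eqref{pair} and the claim.
\end{adem}

\paragraph{The lower bound for independent coordinates.}
We construct product measures which can be coupled by moving essentially one coordinate at a time. Fix $t\in(0,1)$. Let $S\le S'$ be Poisson variables with means $\lambda$ and $\lambda+t$, obtained by evaluating their quantile functions at the same uniform variable. Let $J_1,J_2,\dots$ be i.i.d.\ uniform on $\{1,\dots,n\}$ and independent of $(S,S')$. Each of the vectors
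$$X=\sum_{k\le S}e_{J_k},\qquad Y=\sum_{k\le S'}e_{J_k}$$
has independent Poisson coordinates. Their laws $\mu$ and $\rho$ thus admit the copula $\Pi_n$, and $\W_{p,q}^p(\mu,\rho)\le\E[(S'-S)^p]$.

Let $\eta=-\ln t>0$ and $P_\lambda(j)=e^{-\lambda}\lambda^j/j!$. For $j\le(1+\eta)\lambda$ and $s\in[0,1]$, we have $P_{\lambda+s}(j)\le e^{s(j/\lambda-1)}P_\lambda(j)\le P_\lambda(j)/t$. Consequently
$$\P(S'\le j)=\P(S\le j)-\int_0^tP_{\lambda+s}(j)\,ds\ge\P(S\le j-1).$$
So $S'\le S+1$ on the event $\{S+1\le(1+\eta)\lambda\}$. Its complement has exponentially small probability as $\lambda\to\infty$, while the moments of $S'$ grow polynomially. By the Cauchy--Schwarz inequality, $\limsup_{\lambda\to\infty}\W_{p,q}^p(\mu,\rho)\le1$.

Under $\mu\diamond\rho$, the differences $y_i-x_i$ are independent integers with mean $t/n$. The variables $Z_i=|y_i-x_i|^q$ thus take their values in $\{0\}\cup[1,\infty)$ and have mean at least $t/n$. By convexity, $\E[(w+Z_i)^r]\ge w^r+\frac tn((w+1)^r-w^r)$. By \eqref{repl}, the cost of $\mu\diamond\rho$ is at least the $r$-th moment of the binomial law with parameters $n$ and $t/n$. Letting $\lambda\to\infty$ and then $t\to1$, we conclude that $R(\Pi_n)=\E[N_n^r]$.

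\paragraph{Absolutely continuous copulas for $p>q$.}
Let $dC$ have density $\varphi$. Given $f,g\in\M_0$, we reproduce them in each cell of a fine grid. Choose $A$ larger than the oscillations of all the $f_i$ and $g_i$. With $\{\cdot\}$ the fractional part, set for an integer $M$
$$f_i^M(u)=f_i(\{Mu\})+A\lfloor Mu\rfloor,\qquad g_i^M(u)=g_i(\{Mu\})+A\lfloor Mu\rfloor.$$
These functions are non-decreasing. For $k\in\{0,\dots,M-1\}^n$, let $\alpha_k$ be the probability that $(\lfloor MU_i\rfloor)_i=k$, and let $m_k$ be the law of $(\{MU_i\})_i$ given this event. The cost of $(f^M(U),g^M(U))$ is $\sum_k\alpha_k\Phi(m_k)$. Transporting optimally within each cell gives another coupling, with cost $\sum_k\alpha_k\Psi(m_k)$. Hence
$$\sum_k\alpha_k\Phi(m_k)\le R(C)\sum_k\alpha_k\Psi(m_k).$$
If $\varphi_M$ is obtained by averaging $\varphi$ over each cell, then $\sum_k\alpha_k\tv(m_k,d\Pi_n)=\frac12\|\varphi-\varphi_M\|_{L^1}$, which tends to $0$ as $M\to\infty$. As $\Phi$ and $\Psi$ are bounded and continuous, we obtain $\Phi(d\Pi_n)\le R(C)\Psi(d\Pi_n)$. Since $f$ and $g$ are arbitrary, $R(\Pi_n)\le R(C)$.

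\paragraph{The range in dimension two for $p>q$.}
Let $C=(1-\beta)\Pi_2+\beta C_2^+$, so that $\beta(C)=\beta$, and let $f,g\in\M_0$. Inequality \eqref{indep} holds for all $C$-pairs, and $\E[N_2^r]=(1+2^{r-1})/2$. Thus $\Phi(d\Pi_2)\le\frac12(1+2^{r-1})\Psi(dC)$. By comparison of norms and \eqref{monge},
$$\Phi(dC_2^+)\le2^{r-1}\sum_{i=1}^2\int_0^1|f_i(u)-g_i(u)|^pdu\le2^{r-1}\Psi(dC).$$
Since $\Phi$ is linear,
$$R(C)\le(1-\beta)\frac{1+2^{r-1}}2+\beta\,2^{r-1}=1+\frac{1+\beta}2(2^{r-1}-1),$$
which is the lower bound in \eqref{bounds}. As $\beta$ runs over $[0,1]$, these values fill the interval $[(1+2^{r-1})/2,2^{r-1}]$, and by \eqref{bounds} no other value is possible. This completes the proof of (c).

\end{document}
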